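# Greedy Online Alignment Finds the Best Response Without a Bradley–Terry Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for greedy alignment assume that the fitted preference model is correct, although choosing the best response requires only a correct ranking. We show that a correct ranking suffices for greedy online RLHF but not for offline RLHF. We assume that annotators tend to prefer the response with the larger value of an unknown linear reward. The strength of this tendency may vary adversarially across prompts, pairs and rounds. Prompts may be adversarial and the response space exponentially large, provided that embeddings carry a small Gaussian perturbation and the leading response has a close competitor, such as a paraphrase. With a sign-normalized reward class and a suitable KL coefficient, exact greedy online RLHF and DPO have cumulative temperature-zero regret $\widetilde O(T^{1/3})$. The hidden factor is polynomial in the dimension, the response length and the inverse perturbation size, and the exponent $1/3$ is optimal. In contrast, drawing even one of the two responses from the reference policy can leave constant regret at every large sample size.

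## 1 Introduction

Greedy alignment fits a Bradley–Terry (BT) reward model to comparisons and tilts a reference policy toward high fitted reward. Its online version collects new comparisons from the tilted policy and refits. Wu et al. (2025) bound the KL-regularized regret of such a loop. Kang (2026) observes that many applications use only the top-ranked response, and evaluates that response through *temperature-zero regret*. Under an exact BT model and a margin condition on every reward in the class, that paper proves bounded online regret and exponentially small offline regret.

These results weaken the learning target but keep the assumption that the class describes every preference probability correctly. That assumption generally fails if annotators are more decisive on some prompts than on others, or if they form two groups. The results also give no reason to collect data on-policy, since the online bound is worse than the offline bound by a factor exponential in the tilt parameter $\eta$. We therefore ask:

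*If only the best response matters, is it enough for the reward class to contain the correct ranking?*

We show that the answer depends on how the comparisons are collected. When both responses come from a sharply tilted policy, the fitted reward regards them as nearly tied and predicts an almost fair coin. Exact refitting is a no-regret forecaster, so it cannot keep doing this while another reward in the class predicts better. A small multiple of the true reward does predict better, unless the responses are nearly tied under the true reward too. Thus ties of the fit must be ties of the truth, and this determines the direction of the reward without a model of the label noise.

The difficulty specific to alignment is that the pair comes from a Gibbs distribution over exponentially many responses with adversarial weights. A union bound is exponential in the response length, and a likelihood-ratio bound is exponential in $\eta$. Lemmas 1 and 2 avoid both costs.

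**Main contributions.** In this summary, $\widetilde O$ hides factors polynomial in $\log T$ and in the size and regularity parameters displayed in the theorems.

- **Online regret without BT.** Greedy online RLHF has temperature-zero regret $\widetilde O(T^{1/3}+T\varepsilon^{4/3})$, where $\varepsilon$ measures violations of the ranking assumption (Theorem 5). Both exponents are optimal (Theorem 9). The benchmark is the best response in the entire support, even if its reference probability is exponentially small.
- **Best-response learning finishes.** Given a reward gap, a suitable $\eta$ makes every fit after $\widetilde O(1)$ rounds select the best response on every prompt with that gap (Theorem 6 and Corollary 7).
- **Reference samples cause lasting bias.** Under the same conditions, offline RLHF and the sampler of Wu et al. (2025) can have constant one-step regret. This occurs with perfect coverage and two annotator groups that each follow BT exactly (Theorem 8).

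**Table 1: Greedy alignment under two preference models.** The two columns use different regularity conditions.

| Source of the two responses | Correct BT model (prior work) | Correct ranking only (this work) |
|---|---|---|
| Both from the reference | $O(e^{-cn})$ one-step regret (Kang) | $\Omega(1)$ one-step regret |
| One from the reference | $e^{O(\eta)}\,\mathrm{polylog}\,T$ KL-regularized regret (Wu et al.) | $\Omega(T)$ cumulative regret |
| Both on-policy | $e^{O(\eta)}$ cumulative regret (Kang) | $\widetilde O(T^{1/3})$ cumulative regret, optimal exponent |

Section 2 describes the procedures and Section 3 states the results. Related work, the DPO formulation and the proofs are in Appendices A, B and C.

## 2 Setup and greedy alignment

A prompt $x$ specifies a finite response set $\mathcal A_x$, a reference policy $\pi_0(\cdot\mid x)$, and nominal embeddings $\bar\phi(x,a)\in\mathbb R^d$ of norm at most $1$. We assume $\pi_0(a\mid x)\ge e^{-h}$ on $\mathcal A_x$, so $|\mathcal A_x|\le e^h$. For a language model whose next-token probabilities are bounded below, $h$ is proportional to the response length.

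In round $t\le T$, the environment sees the history $\mathscr H_{t-1}$ and chooses a prompt distribution $\nu_t$, possibly a point mass. After $X_t\sim\nu_t$ is drawn, the embeddings are

$$
\phi_t(a)=\bar\phi(X_t,a)+s\,g_{t,a},\qquad a\in\mathcal A_{X_t},
$$

where the $g_{t,a}$ are fresh independent $N(0,I_d)$ vectors. This is the smoothed adversary of Kannan et al. (2018). A constant $\nu_t$ gives i.i.d. contexts $(X_t,\phi_t)$. Throughout,

$$
H=h+4\log(2T),\qquad 0<s\le \max\{d,H\}^{-1/2}. \tag{1}
$$

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathscr H_{t-1}$. All selections are measurable.

### 2.1 Reward fitting and KL-regularized alignment

The reward class consists of the maps $a\mapsto\theta^\top\phi_t(a)$, with $\theta$ in a compact convex set $\Theta\subseteq\{\|\theta\|\le B\}$. A comparison of $A_t$ and $A_t'$ returns $Y_t=1$ if $A_t$ is preferred and $Y_t=-1$ otherwise. With $Z_t=\phi_t(A_t)-\phi_t(A_t')$, the BT loss and the fit are

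$$
\ell_t(\theta)=\log\big(1+e^{-Y_t\theta^\top Z_t}\big),\qquad
\widehat\theta_t\in\arg\min_{\theta\in\Theta}\sum_{r\le t}\ell_r(\theta). \tag{2}
$$

For KL coefficient $1/\eta$, the aligned policy is

$$
\pi_\theta(a)\ \propto\ \pi_0(a\mid X_t)\exp\big(\eta\,\theta^\top\phi_t(a)\big).
$$

### 2.2 Greedy offline and online alignment

**Offline RLHF** draws both responses from $\pi_0$. The online sampler of Wu et al. (2025) draws $A_t$ from the current aligned policy and $A_t'$ from $\pi_0$.

**Greedy online RLHF**, as in Kang (2026), starts from $\widehat\theta_0=0$ and draws $A_t,A_t'$ independently from $\pi_{\widehat\theta_{t-1}}$. It then refits on all data using (2). Both $\pi_0$ and $\eta$ stay fixed during the run.

## 3 Temperature-zero regret analysis without a Bradley–Terry model

### 3.1 Temperature-zero regret

Fix a unit vector $\theta^\star$ and let $R_t^\star(a)=\theta^{\star\top}\phi_t(a)$. Let $a_\theta$ maximize $\theta^\top\phi_t(a)$ over $\mathcal A_{X_t}$. The one-step and cumulative temperature-zero regrets are

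$$
\mathcal G_t(\theta)=\mathbb E_t\Big[\max_aR_t^\star(a)-R_t^\star(a_\theta)\Big],\qquad
\operatorname{Regret}_0(T)=\mathbb E\sum_{t=1}^T\mathcal G_t(\widehat\theta_{t-1}).
$$

Let $\tau(\theta)\in[0,\pi]$ be the angle between $\theta$ and $\theta^\star$, with $\tau(0)=\pi/2$.

### 3.2 Model class

Let $\mu_t(a,a')$ be the mean label for the pair $(a,a')$ given the history and the context. Put $\Delta_t(a,a')=R_t^\star(a)-R_t^\star(a')$.

**(C1) Agreement with a ranking.** There are $\gamma>0$, $L\in[\gamma,\infty]$ and $\varepsilon\ge0$ such that $\mu_t=\mu_t^\circ+\xi_t$, where $|\mu_t^\circ|\le1$ and $\mathbb E_t\max_{a,a'}\xi_t^2\le\varepsilon^2$. For every pair with $\|\phi_t(a)-\phi_t(a')\|\le8$,

$$
\mu_t^\circ\Delta_t\ge\gamma\Delta_t^2,\qquad |\mu_t^\circ|\le L|\Delta_t|.
$$

The second inequality is dropped when $L=\infty$.

**(C2) The leader has a competitor.** There are $\lambda\ge1$ and $p\in(0,1]$ such that the following holds for every round, history and $w\in\mathbb R^d$. With $\nu_t$-probability at least $p$, the two largest probabilities of the nominal tilt $\bar\pi(a)\propto\pi_0(a\mid X_t)e^{w^\top\bar\phi(X_t,a)}$ satisfy

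$$
\bar\pi_{(2)}\ge e^{-\lambda-s\|w\|}\,\bar\pi_{(1)}.
$$

**(C3) Sign-normalized class.** We have $\gamma\theta^\star\in\Theta$. There is a unit vector $v$ with $v^\top\theta\ge0$ on $\Theta$ and $v^\top\theta^\star\ge\rho>0$.

Condition (C1) with $\varepsilon=0$ permits any odd link whose slope on $[-8,8]$ lies in $[\gamma,L]$, and the link may change with every comparison. It also holds for a symmetric population of BT annotators, in which case $R^\star_t$ is proportional to average utility. With $L=\infty$, it permits deterministic labels and arbitrary flip probabilities bounded away from $1/2$.

Condition (C2) involves only the reference model and the embeddings. It holds with $p=1$ if every response has a paraphrase of comparable reference probability. It also holds for best-of-$m$ pools drawn from an arbitrary generator. Proposition 10 verifies these examples. Some restriction of this kind is needed, because a nearly deterministic reference policy yields almost no informative comparisons (Xie et al., 2025).

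Condition (C3) separates $\theta^\star$ from $-\theta^\star$, which has the same ties. Classes with nonnegative weights, such as the box in the experiments of Kang (2026), have $\rho=1$. In general, a short offline warm start supplies $v$ (Proposition 14).

Below, $C$ and $c$ are positive constants that depend only on $B,\gamma,\lambda$, and on $L$ when it is finite. Set $k=3$ if $L<\infty$ and $k=2$ otherwise, and define

$$
\Psi_t=d\log(2T)+t\varepsilon^2+t\,\frac{\sqrt H}{s}\Big(\frac H\eta\Big)^k,\qquad
\Sigma_t=\sum_{r\le t}\mathbb E_r\big[Z_rZ_r^\top\big].
$$

### 3.3 Regret of greedy online RLHF

The first two lemmas describe on-policy pairs, uniformly over the fitted reward.

**Lemma 1 (Distinct samples are rarely true near-ties).** For every $\delta>0$,

$$
\mathbb P_t\big(A_t\ne A_t',\ |\theta^{\star\top}Z_t|\le\delta\big)\le 2\sqrt{2H}\,\delta/s .
$$

The same bound holds for the probability that the two best responses under $R_t^\star$ differ in reward by at most $\delta$.

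**Lemma 2 (On-policy pairs probe all orthogonal directions).** Assume (C2). Let $P_t$ be the orthogonal projection onto $\widehat\theta_{t-1}^{\,\perp}$. Then

$$
\mathbb E_t\big[Z_tZ_t^\top\big]\ \succeq\ \frac{c\,p\,s^2}{1+s\eta\|\widehat\theta_{t-1}\|}\,P_t .
$$

**Lemma 3 (Ties of the fit become ties of the truth).** Assume (C1) and $\gamma\theta^\star\in\Theta$. With probability at least $1-1/T$, for all $t\le T$,

$$
\theta^{\star\top}\Sigma_t\theta^\star\le C\Psi_t .
$$

If $L<\infty$, then $\widehat\theta_t^\top\Sigma_t\widehat\theta_t\le C\Psi_t$ on the same event.

**Lemma 4 (From angle to regret).** On every context whose embeddings have norm at most $4$, the response $a_\theta$ is at most $8\tau(\theta)$ below optimal. Moreover,

$$
\mathcal G_t(\theta)\le C\,\frac{\sqrt H}{s}\,\tau(\theta)^2+\frac C{T^2}.
$$

**Theorem 5 (Online regret without BT).** Assume (C1)–(C3). For every $\eta\ge1/s$, greedy online RLHF satisfies

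$$
\operatorname{Regret}_0(T)\le C\,\frac{\eta\sqrt H}{\rho^2p\,s^2}\,\Psi_T .
$$

In particular, put $\mathcal E=d\log(2T)/T+\varepsilon^2$ and $\eta=\max\{1/s,\ H(\sqrt H/(s\mathcal E))^{1/k}\}$. Then

$$
\frac{\operatorname{Regret}_0(T)}{T}\le\frac{C}{\rho^2p}\times
\begin{cases}
H^{5/3}s^{-7/3}\,\mathcal E^{2/3},&L<\infty,\\[2pt]
H^{7/4}s^{-5/2}\,\mathcal E^{1/2},&L=\infty.
\end{cases}
$$

When the class is bounded away from zero, we can control each individual fit.

**Theorem 6 (Every iterate).** Assume (C1)–(C3), $L<\infty$, $\eta\ge1/s$, and $\|\theta\|\ge B_0>0$ on $\Theta$. With probability at least $1-1/T$, for all $1\le t\le T$,

$$
\tau(\widehat\theta_t)^2\le\frac{C}{\rho^2B_0^2\,p}
\left(\frac{\eta\,d\log(2T)}{s\,t}+\frac{\eta\,\varepsilon^2}{s}+\frac{H^{7/2}}{s^2\eta^2}\right).
$$

**Corollary 7 (Best-response learning finishes).** In Theorem 6, let $\varepsilon=0$ and fix $\Delta_{\min}\in(0,1]$. For a sufficiently large constant $C'$, set

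$$
K=\frac{C'}{\rho B_0\sqrt p\,\Delta_{\min}},\qquad
\eta=\frac{KH^{7/4}}s,\qquad
t_0=\frac{K^3H^{7/4}d\log(2T)}{s^2}.
$$

With probability at least $1-1/T$, every fit $\widehat\theta_t$ with $t_0\le t\le T$ selects the best response on every context with embeddings of norm at most $4$ and best-response gap at least $\Delta_{\min}$. On any evaluation distribution supported on such contexts, the expected cumulative temperature-zero regret is at most $8(t_0+2)$.

The gap is required only of the true reward, and the evaluation distribution need not resemble the training prompts.

### 3.4 Lasting bias of offline RLHF

**Theorem 8 (Reference samples cause constant regret).** There is an instance with $d=2$, i.i.d. prompts, a uniform reference policy on four responses, and two equally likely annotator groups that each follow BT exactly, with the following properties.

1. It satisfies (C1)–(C3) with $\varepsilon=0$ and $\lambda=p=\rho=1$. The parameters $B,B_0,\gamma,L$ are positive absolute constants.
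2. There are absolute constants $c_1,s_0,n_0>0$ such that the following holds for all $s\le s_0$ and $n\ge n_0$. If each $A_t'$ is drawn independently from $\pi_0$, then, for any rule choosing $A_t$, the fit (2) satisfies
$$
\mathbb E\,\mathcal G_{n+1}(\widehat\theta_n)\ge c_1 .
$$

Take $s=H^{-1/2}$ and let $T$ grow. On this instance, offline RLHF has constant one-step regret, and the sampler of Wu et al. (2025) has linear cumulative regret for every $\eta$. With the same loss and reward class, greedy online RLHF has regret $T^{1/3}\operatorname{polylog}T$.

### 3.5 Optimality of the rate

**Theorem 9 (Lower bound).** Let $T\ge s^{-2}$ and $\varepsilon\le s$. Consider any learner that chooses pairs adaptively and outputs arbitrary selectors. There is an instance with $d=2$ and two responses, satisfying (C1)–(C3) with absolute constants $B,\gamma,L,\lambda,p,\rho$, on which

$$
\operatorname{Regret}_0(T)\ge c\,s^{-1/3}\,T\,\big(T^{-1}+\varepsilon^2\big)^{2/3}.
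$$

For $s=H^{-1/2}$, this matches Theorem 5 with $L<\infty$ up to powers of $\log T$.

## 4 Conclusion

Sampling both responses on-policy changes what the BT fit learns. It concentrates the data on near-ties, where an incorrect model of preference strength does little harm to the ranking. This gives online alignment an advantage that persists under perfect coverage and unlimited offline data.

The analysis has limits. It covers linear rewards, pairwise feedback and exact sampling from the tilted policy. The perturbation must be independent of the reference policy, and (1) restricts the horizon to $\exp(O(s^{-2}))$. The constants are exponential in $B$ and $\lambda$. We do not claim that the powers of $H$ and $1/s$, or the rate for $L=\infty$, are optimal.

## A Related works

**Greedy and on-policy alignment.** Our protocol and regret criterion are those of Kang (2026). That paper, Wu et al. (2025), Lee et al. (2026) and Wang et al. (2026) analyze correctly specified feedback models. Kim et al. (2026) separate on-policy from offline sample complexity under BT by showing that coverage improves during training. Our separation concerns consistency and holds under perfect coverage. It is in line with the experiments of Tang et al. (2024), where coverage alone did not explain the advantage of online methods.

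**Misspecified preferences.** Ge et al. (2024) and Gölz et al. (2025) exhibit failures of BT fitting under heterogeneous users, and Theorem 8 is an example of the same kind. Kallus (2025) designs new offline objectives for a single unknown link, and uses correlation with the labels to fix a sign, as we do in Proposition 14. Condition (C1) is a quantitative form of the model of Manski (1975), whose nonconvex maximum score estimator has a cube-root rate (Kim and Pollard, 1990). Theorem 8 thus concerns the BT fit, not every possible use of offline data.

**Active learning.** With two responses and i.i.d. features, our problem is halfspace learning. Mussmann and Liang (2018) relate sampling near the decision boundary, followed by convex refitting, to descent on a smoothed zero-one loss. Diakonikolas et al. (2020), Zhang et al. (2020) and Zhang and Li (2021) give purpose-built algorithms with global guarantees. The last two use an online regret bound to control the true margin of the queried points, and Lemma 3 adapts that idea to the BT refit.

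**Proof tools.** Lemma 1 is a Gibbs-measure version of isolation and anti-concentration arguments (Beier and Vöcking, 2006; Chernozhukov et al., 2015). Lemma 2 uses the Gaussian integration-by-parts identity familiar from spin glasses (Talagrand, 2011). Lemma 12 follows Hazan et al. (2007).

## B Online DPO as an equivalent formulation

The normalizing constant of $\pi_\theta$ cancels in a pairwise difference:

$$
\frac1\eta\left[\log\frac{\pi_\theta(A_t)}{\pi_0(A_t\mid X_t)}-\log\frac{\pi_\theta(A_t')}{\pi_0(A_t'\mid X_t)}\right]=\theta^\top Z_t .
$$

As in Kang (2026), the DPO loss of $\pi_\theta$ therefore equals $\ell_t(\theta)$. Theorems 5, 6 and 8 and Corollary 7 apply unchanged to exact DPO over $\{\pi_\theta:\theta\in\Theta\}$.

## C Proofs for Section 3

### C.1 Examples satisfying the conditions

**Proposition 10.**

1. Suppose each annotator follows BT with a parameter $\theta'$, whose distribution is bounded and symmetric about $\bar\theta\ne0$. Then (C1) holds with $\theta^\star=\bar\theta/\|\bar\theta\|$, $\varepsilon=0$ and $L<\infty$.
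2. Suppose each response $a$ has some $a'\ne a$ with $\|\bar\phi(x,a)-\bar\phi(x,a')\|\le s$ and $\pi_0(a'\mid x)\ge e^{-\lambda}\pi_0(a\mid x)$. Then (C2) holds with $p=1$.
3. Suppose a prompt consists of a query and an even number $m$ of candidates that are i.i.d. given the query, with $\pi_0$ uniform. Then (C2) holds with $\lambda=1$ and $p=s/3$, and $h=\log m$.

*Proof.* (1) Averaging $\tanh(\theta'^\top z/2)$ over $\theta'$ and its reflection $2\bar\theta-\theta'$ gives

$$
\mu(z)=\mathbb E\,\frac{\sinh(\bar\theta^\top z)}{\cosh(\bar\theta^\top z)+\cosh((\theta'-\bar\theta)^\top z)} .
$$

For $\|z\|\le8$, this equals $\bar\theta^\top z$ times a factor between two positive constants.

(2) Apply the hypothesis to the mode of $\bar\pi$.

(3) The case $w=0$ is immediate. Otherwise, the maxima of $w^\top\bar\phi/\|w\|$ over the two halves of the pool are i.i.d. in $[-1,1]$, given the query. Partition $[-1,1]$ into at most $3/s$ intervals of length at most $s$. By Cauchy–Schwarz, both maxima lie in the same interval with probability at least $s/3$. On that event, $\bar\pi_{(2)}\ge e^{-s\|w\|}\bar\pi_{(1)}$. ∎

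### C.2 Basic technical lemmas

Let $\chi(u)=\log\cosh(u/2)$ and $\alpha=e^{-8B}/4$. For $y=\pm1$,

$$
\log(1+e^{-yu})=\log2-\frac{yu}2+\chi(u),\qquad \frac{e^{-|u|}}4\le\chi''(u)\le\frac14 . \tag{3}
$$

The loss is $1$-Lipschitz in $u$, and $\alpha u^2/2\le\chi(u)\le u^2/8$ for $|u|\le8B$.

**Lemma 11 (Size of the embeddings).** Let $M_t=\max_a\|\phi_t(a)\|$. Then

$$
\mathbb P_t(M_t>4)\le(2T)^{-4},\qquad \mathbb E_tM_t^4\le C,\qquad \mathbb E_t\big[M_t^2\mathbf 1\{M_t>4\}\big]\le CT^{-2}.
$$

*Proof.* Gaussian concentration and a union bound give $\mathbb P_t(\max_a\|g_{t,a}\|>\sqrt d+u)\le e^{h-u^2/2}$. Taking $u=2\sqrt H$ and using (1) proves the first claim. Taking $u=\sqrt{2h}+y$ gives $\mathbb P_t(M_t>4+y)\le e^{-y^2/2}$ for $y\ge0$, which proves the second. The third follows by Cauchy–Schwarz. ∎

In particular, $\mathcal G_t(\theta)\le2\mathbb E_tM_t\le C$. Also, the truncation $\widetilde Z_t=Z_t\mathbf 1\{\|Z_t\|\le8\}$ satisfies

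$$
\mathbb E_t\big[Z_tZ_t^\top\big]\preceq\mathbb E_t\big[\widetilde Z_t\widetilde Z_t^\top\big]+CT^{-2}I . \tag{4}
$$

**Lemma 12 (Exact refitting has logarithmic loss regret).** If $t\le T$ and $\|Z_r\|\le8$ for all $r\le t$, then for every $\theta\in\Theta$,

$$
\sum_{r\le t}\big[\ell_r(\widehat\theta_{r-1})-\ell_r(\theta)\big]\le Cd\log(2T).
$$

*Proof.* Put $F_r=\sum_{j\le r}\ell_j$. Induction gives $\sum_{r\le t}\ell_r(\widehat\theta_r)\le F_t(\widehat\theta_t)\le F_t(\theta)$. It therefore suffices to bound the sum of $D_r=\ell_r(\widehat\theta_{r-1})-\ell_r(\widehat\theta_r)$. We have $D_1\le8B$.

Let $V_r=\sum_{j\le r}Z_jZ_j^\top$ and $W_r=V_r+I/T$. For $r\ge2$, put $u=\widehat\theta_{r-1}-\widehat\theta_r$. Optimality of $\widehat\theta_{r-1}$, followed by first-order optimality of $\widehat\theta_r$ and (3), gives

$$
D_r\ge F_r(\widehat\theta_{r-1})-F_r(\widehat\theta_r)\ge\frac\alpha2u^\top V_ru .
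$$

Consequently,

$$
D_r\le|u^\top Z_r|\le\frac1\alpha Z_r^\top W_r^{-1}Z_r+\frac\alpha4u^\top W_ru
\le\frac1\alpha Z_r^\top W_r^{-1}Z_r+\frac{D_r}2+\frac{\alpha B^2}T .
$$

Finally,

$$
Z_r^\top W_r^{-1}Z_r=1-\frac{\det W_{r-1}}{\det W_r}\le\log\frac{\det W_r}{\det W_{r-1}},
$$

and these logarithms sum to at most $d\log(1+64T^2)$. ∎

**Lemma 13 (Martingale inequality).** Let $(D_r)$ be adapted, with $\kappa|D_r|\le1$ for some $\kappa>0$. With probability at least $1-\delta$, for all $t$,

$$
\sum_{r\le t}\mathbb E_r\big[D_r-\kappa D_r^2\big]\le\sum_{r\le t}D_r+\kappa^{-1}\log(1/\delta).
$$

*Proof.* Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, the process $\exp\{\kappa\sum_{r\le t}(\mathbb E_r[D_r-\kappa D_r^2]-D_r)\}$ is a supermartingale. Apply Ville's inequality. ∎

### C.3 Proofs of the structural lemmas

**Proof of Lemma 1.** Condition on the history, the prompt, and the components of all $g_{t,a}$ orthogonal to $\theta^\star$. We may assume that there are at least two responses. Then $R_t^\star(a)=m_a+sG_a$, with constants $m_a$ and independent standard normal variables $G_a$. Let $\varphi$ be their density.

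Write $\pi$ for the sampling policy and $\pi^{-a}$ for this policy conditioned on not choosing $a$. The probability $\pi(a)$ is monotone in $G_a$, while $\pi^{-a}$ does not depend on $G_a$. Since $\pi(a')\le\pi^{-a}(a')$ for $a'\ne a$, the probability in question is at most $\sum_a\mathbb E[\pi(a)J_a]$, where

$$
J_a=\sum_{a'\ne a}\pi^{-a}(a')\,\mathbf 1\{|R_t^\star(a)-R_t^\star(a')|\le\delta\}.
$$

Fix all variables except $G_a$, and write $f(y)$ for $\pi(a)$ at $G_a=y$. The Lebesgue integral of $J_a$ over $G_a$ equals $2\delta/s$. If $f$ is nondecreasing, then

$$
f(y)\varphi(y)=f(y)\int_y^\infty u\,\varphi(u)\,du\le\int_y^\infty|u|f(u)\varphi(u)\,du\le\mathbb E\big[|G_a|f(G_a)\big].
$$

The nonincreasing case follows by reflection. Hence

$$
\sum_a\mathbb E[\pi(a)J_a]\le\frac{2\delta}s\,\mathbb E\sum_a\pi(a)|G_a|\le\frac{2\delta}s\,\mathbb E\max_a|G_a|\le\frac{2\delta}s\sqrt{2H}.
$$

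For the second claim, replace $\pi$ by the point mass on the best response and $\pi^{-a}$ by the point mass on the best response other than $a$. The monotonicity and independence properties still hold, and $\sum_a\pi(a)J_a$ is the indicator of the event in question. ∎

**Proof of Lemma 2.** Put $\theta=\widehat\theta_{t-1}$ and $\beta=s\eta\|\theta\|$. The sampling policy depends on the perturbations only through the variables $\theta^\top g_{t,a}$. Thus the vectors $P_tg_{t,a}$ are independent of the prompt, these variables, and $(A_t,A_t')$. Given the latter quantities, $u^\top Z_t$ has variance $2s^2\|P_tu\|^2\mathbf 1\{A_t\ne A_t'\}$ for every $u\in\mathbb R^d$.

It suffices to show that, for each prompt satisfying the inequality in (C2) at $w=\eta\theta$,

$$
q:=\mathbb P_t(A_t\ne A_t'\mid X_t)\ge\frac c{1+\beta}. \tag{5}
$$

Let $\omega_1\ge\omega_2\ge\cdots$ be the probabilities of the nominal tilt. If $\beta=0$, then $q\ge1-\omega_1\ge e^{-\lambda}/2$. Assume from now on that $\beta>0$.

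*Step 1: integration by parts.* The sampling policy is $\pi_i\propto\omega_ie^{\beta G_i}$, with independent standard normal $G_i$. Holding $\omega$ fixed, define

$$
F(b)=\mathbb E\log\sum_i\omega_ie^{bG_i}.
$$

This function is convex and $F(0)=0$. Gaussian integration by parts gives

$$
F'(\beta)=\sum_i\mathbb E[G_i\pi_i]=\beta\sum_i\mathbb E[\pi_i(1-\pi_i)]=\beta q .
$$

Therefore $q\ge F(\beta)/\beta^2$.

*Step 2: pairing the responses.* Pair the indices $2j-1$ and $2j$, adding a zero weight if necessary. Put

$$
N_j=\omega_{2j-1}+\omega_{2j},\qquad
f_j=\mathbb E\log\frac{\omega_{2j-1}e^{\beta G_{2j-1}}+\omega_{2j}e^{\beta G_{2j}}}{N_j}.
$$

Concavity of the logarithm gives $F(\beta)\ge\sum_jN_jf_j$ and $f_j\ge0$.

Call pair $j$ *close* if $\omega_{2j}\ge e^{-\lambda-\beta}\omega_{2j-1}$. The first pair is close by (C2). A pair that is not close has $\omega_{2j}\le\omega_{2j-1}/2$, and hence $N_j\le3(\omega_{2j-1}-\omega_{2j})$. By telescoping, such pairs have total mass at most $3\omega_3\le\frac32N_1$. The close pairs therefore have total mass at least $2/5$.

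*Step 3: one close pair.* Let $\zeta=\log(\omega_{2j-1}/\omega_{2j})\in[0,\lambda+\beta]$, let $\psi(y)=\log(1+e^y)$, and let $G\sim N(0,2\beta^2)$. Taylor's formula with integral remainder gives

$$
f_j=\mathbb E\psi(G-\zeta)-\psi(-\zeta)\ge\int_0^\infty\psi''(y-\zeta)\,\mathbb E(G-y)_+\,dy .
$$

Restrict the integral to the interval of length $\min\{1,\beta\}$ starting at $\min\{\zeta,\beta\}$. On this interval, $|y-\zeta|\le\lambda$ and $y\le2\beta$. Thus $\psi''(y-\zeta)\ge e^{-\lambda}/4$ and $\mathbb E(G-y)_+\ge c\beta$, so $f_j\ge c\beta\min\{1,\beta\}$.

Together, the three steps give $q\ge c\min\{1,1/\beta\}$, which proves (5). ∎

**Proof of Lemma 3.** *Step 1: one round.* Let $\theta_r$ be $\mathscr H_{r-1}$-measurable with $\|\theta_r\|\le B$. Evaluate $\mu,\mu^\circ,\xi$ at the sampled pair, and set

$$
U_r=\theta_r^\top\widetilde Z_r,\qquad S_r=\theta^{\star\top}\widetilde Z_r,\qquad
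\varrho_r=|\mu^\circ||U_r|\,\mathbf 1\{\gamma|S_r|<2|U_r|\},
$$

$$
D_r=\log(1+e^{-Y_rU_r})-\log(1+e^{-Y_r\gamma S_r}).
$$

We drop the index in the next four displays. By (3), the mean of $D$ over the label is

$$
m=\frac\mu2(\gamma S-U)+\chi(U)-\chi(\gamma S)\ge\frac\mu2(\gamma S-U)+\frac\alpha2U^2-\frac{\gamma^2S^2}8 .
$$

By (C1), $\mu^\circ S=|\mu^\circ||S|\ge\gamma S^2$. Separating the cases $\gamma|S|\ge2|U|$ and $\gamma|S|<2|U|$ gives

$$
\frac{\mu^\circ}2(\gamma S-U)\ge\frac{\gamma^2S^2}4-\frac\varrho2 .
$$

Young's inequality gives

$$
\Big|\frac\xi2(\gamma S-U)\Big|\le\frac{\gamma^2S^2}{16}+\frac\alpha4U^2+\Big(1+\frac1{4\alpha}\Big)\xi^2 .
$$

Combining these bounds yields

$$
m\ge\frac{\gamma^2}{16}S^2+\frac\alpha4U^2-\frac\varrho2-C\xi^2 .
$$

Also $|D_r|\le16B$ and $D_r^2\le2U_r^2+2\gamma^2S_r^2$. With $\kappa=\min\{1/(16B),1/64,\alpha/16\}$, we obtain

$$
\mathbb E_r\big[D_r-\kappa D_r^2\big]\ge\mathbb E_r\Big[\frac{\gamma^2}{32}S_r^2+\frac\alpha8U_r^2-\frac{\varrho_r}2\Big]-C\varepsilon^2 .
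$$

*Step 2: one event for all rounds.* Let $\mathcal N\subseteq\Theta$ be a $1/T$-net of size at most $(1+2BT)^d$. Apply Lemma 13 to the sequence $\theta_r=\widehat\theta_{r-1}$ and to each constant sequence $\theta_r\equiv\theta\in\mathcal N$, with $\delta=1/(2T(|\mathcal N|+1))$.

Together with Lemma 11, this gives an event of probability at least $1-1/T$ on which $\widetilde Z_r=Z_r$ for all $r\le T$. On this event, for each of these sequences and all $t\le T$,

$$
\sum_{r\le t}\mathbb E_r\Big[\frac{\gamma^2}{32}S_r^2+\frac\alpha8U_r^2-\frac{\varrho_r}2\Big]
\le\sum_{r\le t}D_r+C\big(d\log(2T)+t\varepsilon^2\big). \tag{6}
$$

*Step 3: the true reward.* Take $\theta_r=\widehat\theta_{r-1}$. Lemma 12 with comparator $\gamma\theta^\star$ gives $\sum_{r\le t}D_r\le Cd\log(2T)$.

Put $u_0=H/\eta$. The maximizer of the fitted reward has reference probability at least $e^{-h}$. Responses more than $u_0$ below the maximum therefore have total sampling probability at most $e^{h-H}$. Hence $\mathbb P_r(|U_r|>u_0)\le2(2T)^{-4}$, while $\varrho_r\le8B$ always.

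If $|U_r|\le u_0$ and $\varrho_r>0$, then $A_r\ne A_r'$ and $|\theta^{\star\top}Z_r|\le2u_0/\gamma$. In that case,

$$
\varrho_r\le u_0\min\{1,2Lu_0/\gamma\}\le Cu_0^{k-1}.
$$

Lemma 1 now gives

$$
\mathbb E_r\varrho_r\le C\,\frac{\sqrt H}s\,u_0^k+CT^{-4}.
$$

Substituting into (6) yields $\sum_{r\le t}\mathbb E_rS_r^2\le C\Psi_t$. By (4), the first claim follows.

*Step 4: the current fit.* Suppose $L<\infty$. Fix $t$ and choose $\theta\in\mathcal N$ within $1/T$ of $\widehat\theta_t$. This choice may depend on the data because (6) holds throughout $\mathcal N$.

For the constant sequence $\theta$, optimality of $\widehat\theta_t$ and the Lipschitz bound give $\sum_{r\le t}D_r\le8$. Moreover,

$$
\frac{\varrho_r}2\le\frac L2|S_r||U_r|\le\frac\alpha{16}U_r^2+\frac{L^2}\alpha S_r^2 .
$$

Thus (6), Step 3 and (4) give $\theta^\top\Sigma_t\theta\le C\Psi_t$. Lemma 11 gives $\Sigma_t\preceq CtI$. Since $\|\widehat\theta_t-\theta\|\le1/T$, the same bound holds for $\widehat\theta_t$ with a larger constant. ∎

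**Proof of Lemma 4.** Let $a^\star$ be the best response. If $\theta\ne0$, the definition of $a_\theta$ gives

$$
R_t^\star(a^\star)-R_t^\star(a_\theta)\le\Big(\theta^\star-\frac\theta{\|\theta\|}\Big)^{\!\top}\big(\phi_t(a^\star)-\phi_t(a_\theta)\big)\le2M_t\,\tau(\theta).
$$

The final bound also holds for $\theta=0$, since $\tau(0)>1$. This proves the first claim.

On $\{M_t\le4\}$, the regret is thus at most $8\tau(\theta)$, and it vanishes unless the two best responses differ by at most $8\tau(\theta)$. Apply the second claim of Lemma 1 on this event and Lemma 11 on its complement. ∎

### C.4 Proofs of the online results

Condition (C3) implies $\tau(\theta)\le\pi/2+\arccos\rho$ on $\Theta$. If $\tau(\theta)>\pi/2$, it follows that $\sin\tau(\theta)\ge\rho$. Otherwise $\tau(\theta)\le\frac\pi2\sin\tau(\theta)$. In either case,

$$
\tau(\theta)\le\frac\pi\rho\sin\tau(\theta),\qquad\theta\in\Theta\cup\{0\}. \tag{7}
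$$

For $\eta\ge1/s$, Lemma 2 gives

$$
\Sigma_t\succeq\frac{c\,p\,s}\eta\sum_{r\le t}P_r . \tag{8}
$$

**Proof of Theorem 5.** We have $\|P_t\theta^\star\|=\sin\tau(\widehat\theta_{t-1})$. On the event of Lemma 3, (7) and (8) therefore give

$$
\sum_{t\le T}\tau(\widehat\theta_{t-1})^2\le\frac{C\eta}{\rho^2p\,s}\,\Psi_T .
$$

Lemma 4 converts this into the stated regret bound. The complementary event has probability at most $1/T$ and contributes at most $C$.

For the tuned bounds, let $\eta_1=H(\sqrt H/(s\mathcal E))^{1/k}$. If $\eta_1\ge1/s$, then $\Psi_T=2T\mathcal E$, and substitution proves the claim. Otherwise $\mathcal E\ge s^{k-1}$, so the expression in the relevant case of the theorem is at least $1$. The claim then follows from $\mathcal G_t\le C$. ∎

**Proof of Theorem 6.** Write $\widehat\theta_t=P_r\widehat\theta_t+(I-P_r)\widehat\theta_t$. The second vector is a multiple of $\widehat\theta_{r-1}$ with norm at most $B$. Its distance from the line $\mathbb R\theta^\star$ is therefore at most $B\|P_r\theta^\star\|$. Hence, for every $r\le t$,

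$$
B_0\sin\tau(\widehat\theta_t)\le\operatorname{dist}(\widehat\theta_t,\mathbb R\theta^\star)\le\|P_r\widehat\theta_t\|+B\|P_r\theta^\star\| .
$$

Square, sum over $r\le t$, and apply (8) and Lemma 3:

$$
tB_0^2\sin^2\tau(\widehat\theta_t)\le\frac{C\eta}{p\,s}\Big(\widehat\theta_t^\top\Sigma_t\widehat\theta_t+\theta^{\star\top}\Sigma_t\theta^\star\Big)\le\frac{C\eta}{p\,s}\,\Psi_t .
$$

Inequality (7) completes the proof. ∎

**Proof of Corollary 7.** For large $C'$, we have $K\ge1$ and hence $\eta\ge1/s$. When $t\ge t_0$, the parenthesis in Theorem 6 is at most $2K^{-2}$, so $8\tau(\widehat\theta_t)<\Delta_{\min}$. The first claim of Lemma 4 shows that the selected response is optimal. At most $t_0+1$ earlier fits each have regret at most $8$, and the failure event contributes at most $8$. ∎

**Proposition 14 (A warm start supplies the sign).** Assume (C1) with $\varepsilon=0$, (C2), and $B\ge\gamma$. There are constants $C_2,c_2>0$ such that the following holds. Collect $n=\lceil C_2\log(2T)/(p^2s^4)\rceil\le T$ preliminary comparisons from $\pi_0$. Let $v$ be the direction of $w=\sum_{r\le n}Y_r\widetilde Z_r$, and put $\rho=c_2ps^2$. With probability at least $1-1/T$, the class

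$$
\Theta=\{\theta:\ \|\theta\|\le B,\ v^\top\theta\ge\gamma\rho\}
$$

satisfies (C3), and its elements have norm at least $B_0=\gamma\rho$.

*Proof.* By (C1), (4), and Lemma 2 at the zero reward,

$$
\mathbb E_r\big[Y_r\theta^{\star\top}\widetilde Z_r\big]\ge\gamma\,\mathbb E_r(\theta^{\star\top}\widetilde Z_r)^2\ge cps^2-CT^{-2}.
$$

For large $C_2$, the condition $T\ge n$ makes this at least $cps^2/2$. The summands $Y_r\theta^{\star\top}\widetilde Z_r$ are bounded by $8$. Azuma's inequality therefore gives $\theta^{\star\top}w\ge cnps^2/4$ with probability at least $1-1/T$. Since $\|w\|\le8n$, we obtain $v^\top\theta^\star\ge\rho$ for $c_2=c/32$. The remaining claims follow from the definition of $\Theta$. ∎

### C.5 Proofs of the lower bounds

**Proof of Theorem 8.** *The instance.* A prompt is a uniformly random point $Q$ on the unit circle. Two responses have nominal embedding $Q/2$, two have nominal embedding $-Q/2$, and $\pi_0$ is uniform. The annotator groups have BT parameters $(2,0)$ and $(0,1)$, so

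$$
\mu(z)=\tfrac12\tanh(z_1)+\tfrac12\tanh(z_2/2),\qquad\theta^\star=(2,1)/\sqrt5 .
$$

Proposition 10 gives (C1) with some $\gamma\le1$, and (C2) with $\lambda=p=1$.

*The population loss.* Define

$$
f_\theta(z)=\log2-\tfrac12\mu(z)\,\theta^\top z+\chi(\theta^\top z),\qquad
\mathcal L(\theta)=\tfrac12\log2+\tfrac12\mathbb Ef_\theta(Q).
$$

The term $\mathbb E\chi(\theta^\top Q)$ depends only on $\|\theta\|$ and is $O(\|\theta\|^2)$. The linear term in $\mathbb Ef_\theta(Q)$ is $-\frac12\theta^\top w$, where

$$
w=\mathbb E[\mu(Q)Q]=\tfrac12\big(\mathbb E[Q_1\tanh Q_1],\ \mathbb E[Q_1\tanh(Q_1/2)]\big).
$$

Both coordinates of $w$ are positive. Every minimizer of $\mathcal L$ over the quarter disc $\{\theta\ge0,\ \|\theta\|\le2\}$ is therefore a positive multiple of $w$. Since $\tanh y<2\tanh(y/2)$ for $y>0$, we have $w_1<2w_2$. Thus $\tau(w)>0$.

Let $\Theta$ be the part of the quarter disc where $\theta_1+\theta_2\ge b$. Choose $b>0$ so small that $\Theta$ contains $\gamma\theta^\star$ and a minimizer. Then (C3) holds with $v=\theta^\star$ and $\rho=1$, and $B_0=b/\sqrt2$. By compactness, there is $\delta>0$ such that

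$$
\theta\in\Theta,\quad\tau(\theta)\le\tau(w)/2\quad\Longrightarrow\quad\mathcal L(\theta)\ge\min_\Theta\mathcal L+\delta . \tag{9}
$$

*The empirical loss.* Given the context and $A_t$, the nominal embedding difference $\bar Z_t$ is $0$ with probability $1/2$ and is $\pm Q$ otherwise. Since $f_\theta$ is even, $\mathbb E_tf_\theta(\bar Z_t)=\mathcal L(\theta)$ for every rule choosing $A_t$.

The function $\mu$ is bounded and Lipschitz, $\|\bar Z_t\|\le1$, and $\mathbb E_t\|Z_t-\bar Z_t\|\le Cs$. Hence $|\mathbb E_t\ell_t(\theta)-\mathcal L(\theta)|\le Cs$.

For fixed $\theta$, the martingale differences $\ell_t(\theta)-\mathbb E_t\ell_t(\theta)$ have bounded second moments. Each $\ell_t$ is $\|Z_t\|$-Lipschitz, and $\mathcal L$ is $1$-Lipschitz. For $r\in(0,1)$, an $r$-net with at most $Cr^{-2}$ points therefore gives

$$
\mathbb E\sup_{\theta\in\Theta}\Big|\frac1n\sum_{t\le n}\ell_t(\theta)-\mathcal L(\theta)\Big|\le C\big(s+r+r^{-2}n^{-1/2}\big).
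$$

Choose $r$ and $s_0$ small, and then $n_0$ large, so that the right side is below $\delta/4$. Markov's inequality and (9) show that $\tau(\widehat\theta_n)>\tau(w)/2$ with probability at least $1/2$.

*The regret.* The joint law of the embeddings is invariant under orthogonal maps. Thus, for fixed $\theta\ne0$, we have $\mathbb E\phi_t(a_\theta)=\kappa\,\theta/\|\theta\|$, where $\kappa=\mathbb E\max_a\phi_t(a)_1\ge\mathbb E|Q_1|/2$. It follows that $\mathcal G_t(\theta)=\kappa(1-\cos\tau(\theta))$. The claim holds with $c_1=\frac14\mathbb E|Q_1|\,(1-\cos(\tau(w)/2))$. ∎

**Proof of Theorem 9.** Use two responses with zero nominal embeddings and a uniform reference policy. Their embedding difference is $z\sim N(0,2s^2I_2)$. For $0<\vartheta\le\pi/6$, consider

$$
\theta_\pm=(\cos\vartheta,\pm\sin\vartheta),\qquad\Theta=\{\|\theta\|\le1,\ \theta_1\ge0\}.
$$

Conditions (C2) and (C3) hold with $\lambda=p=1$ and $\rho=\sqrt3/2$, for any $\gamma\le1$.

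*The label laws.* Let $\mathcal W=\{|z_1|\cos\vartheta<4|z_2|\sin\vartheta\}$. For $\|z\|\le8$, define

$$
\mu_0(z)=\tfrac3{64}z_1\cos\vartheta,\qquad
\mu_\pm(z)=\begin{cases}\frac3{64}\theta_\pm^\top z,&z\in\mathcal W,\\ \mu_0(z),&z\notin\mathcal W.\end{cases}
$$

Set all three to zero for $\|z\|>8$. They are odd and bounded by $3/8$. Outside $\mathcal W$, the number $\theta_\pm^\top z$ equals $z_1\cos\vartheta$ times a factor in $[3/4,5/4]$. Hence $\mu_\pm$ satisfies (C1) for $\theta_\pm$ with $\gamma=1/32$, $L=1/16$ and $\xi=0$.

The direction of $z$ is uniform and independent of its norm, and $\mathcal W$ occupies an angle $O(\vartheta)$. Therefore

$$
\mathbb E(\mu_\pm-\mu_0)^2\le\vartheta^2\,\mathbb E\big[\|z\|^2\mathbf 1_{\mathcal W}\big]\le Cs^2\vartheta^3. \tag{10}
$$

*Separation in regret.* On the set $\{|z_1|\cos\vartheta\le\frac12|z_2|\sin\vartheta\}$, the two truths prefer opposite responses. Each does so by at least $\frac12|z_2|\sin\vartheta\ge c\vartheta\|z\|$, and the set occupies an angle at least $c\vartheta$. For every selector, the one-step regrets under the two truths thus sum to at least $cs\vartheta^2$. If the two laws of the history are within total variation distance $1/2$, then one truth has

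$$
\operatorname{Regret}_0(T)\ge cTs\vartheta^2. \tag{11}
$$

*Indistinguishability.* First use the label laws $\mu_\pm$. Whichever pair is queried, the conditional KL divergence between the labels is at most $2(\mu_+(z)-\mu_-(z))^2$. By the chain rule and (10), the histories have KL divergence at most $CTs^2\vartheta^3$. Take $\vartheta^3=c'/(s^2T)$ for a small absolute constant $c'$. Pinsker's inequality and (11) give regret at least $cs^{-1/3}T^{1/3}$.

If $\varepsilon>0$, use instead the label law $\mu_0$ under both truths, and take $\vartheta^3=c'\varepsilon^2/s^2$. By (10), (C1) holds with $\xi=\mu_0-\mu_\pm$. The histories now have identical laws, so (11) gives regret at least $cs^{-1/3}T\varepsilon^{4/3}$.

The larger of these two bounds proves the theorem. ∎
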